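# Transformers as Eliminators: Exact Error Exponents of In-Context Classification Beyond Label Copying

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer Transformer is known to classify in context by finding a demonstration with the query's pattern and copying its label. We ask what it can do when there is no such demonstration. In the multi-task model of Li, Wang, Lu, Wan, Cui and Chen, a prompt has $l$ demonstrations, each task-relevant with probability $\alpha$, and copying errs with probability of order $(1-\alpha/2)^l$. We prove that no linear readout improves on this order, whereas a ReLU layer can infer the label by elimination. The smallest error of the architecture is exactly the Bayes error plus $(\alpha/2)^l$. With many patterns and $\alpha\le2/3$, this more than doubles the exponent of copying. At bounded width, keys that ignore the labels reach only half of the optimal exponent. We show that the initialization decides whether SGD learns to eliminate. Finally, elimination can transfer to the positive cone of the training patterns, but never to both a pattern family and its negation.

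## 1 Introduction

In in-context learning (ICL), a Transformer predicts the label of a query from labelled demonstrations in its prompt, with no change to its weights [2, 7]. Analyses of softmax attention on tasks with finitely many patterns have converged on one mechanism: attention selects the demonstrations that match the query, and the output repeats their label [5, 8, 12, 13].

Li et al. [13] and its sequel [12] study this mechanism in a Transformer with a ReLU layer. Each of their tasks gives opposite labels to two patterns, and all other patterns receive random labels. The proof of the out-of-domain theorem in [13, Appendix A.4] starts from the premise that the prompt must contain a matching demonstration.

These tasks allow a second way to answer. Suppose that the query's pattern is absent, while another pattern keeps recurring with label $-1$. That pattern is probably the other half of the task, so the query's label is probably $+1$. We call this *elimination*. It requires contradicting the demonstrations that receive attention, and the ReLU layer must decide when to do so without seeing the query. Can the architecture do this, and how much does it gain?

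To our knowledge this question has not been studied. We make three contributions.

First, we determine the smallest error of the architecture exactly, for every prompt length and number of patterns. We also find the exact error exponents when the readout is linear and when the keys ignore labels. The ReLU layer and the label block of the key matrix each give an exponential improvement over copying.

Second, we analyze SGD on all four weight matrices. With a zero MLP initialization it never beats the copying exponent. With a suitable Gaussian initialization it does, and for $\alpha\le1/2$ and many patterns it can approach the Bayes exponent.

Third, we find a role for the positive-cone condition in [13, Theorem 2]. A copying model does not need the condition. Elimination is possible on the whole cone and impossible on the whole linear span.

**Notation:** $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, and KL is relative entropy. Norms are Euclidean or Frobenius.

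## 2 Problem Formulation

A prompt consists of demonstrations $p_i=(x_i,y_i)$, $i\in[l]$, and a query $p_{l+1}=(x_{l+1},0)$ with unknown label $y\in\{\pm1\}$. The model of [13] is

$$F=a^\top\mathrm{Relu}(W_OW_Vz),\qquad z=(z_x,z_y)=\sum_{i=1}^l p_i\,\mathrm{softmax}_i\big((W_Kp_i)^\top W_Qp_{l+1}\big).\tag{1}$$

Here $W_O\in\mathbb R^{m\times m_b}$, and $m$ is the *width*. The key and value dimensions are at least the token dimension. There are no biases and no residual connection. A *linear readout* is (1) with Relu removed.

The error is $\mathrm{err}=\Pr(yF\le0)$. For a class of models, let $E_l$ be the infimum of the error at length $l$, where the weights may depend on $l$. The *base* of the class is $\lim_l E_l^{1/l}$, and its *exponent* is minus the logarithm of the base. In constructions we choose $a$ freely. Only its signs matter, since the rows of $W_O$ can be rescaled.

**Training Algorithm.** As in [13], SGD with step size $\eta$ updates $W_Q,W_K,W_V,W_O$ on the hinge loss $(1-yF)_+$, using fresh prompts. Initially $W_V$ is diagonal with entries $\delta$. The matrices $W_Q,W_K$ have entries $\delta$ on the feature part of the diagonal and zeros elsewhere. The entries of $W_O$ are independent $\mathcal N(0,\xi^2)$. The entries of $a$ are uniform in $\{\pm1/m\}$ and stay fixed.

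## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. Copying is exponentially suboptimal.** The optimal bases are listed below. The last two rows are limits as the number of patterns grows.

| Class | Base | At $\alpha=1/2$ |
|---|---|---|
| Linear readout, any attention | $1-\alpha/2$ | $0.75$ |
| ReLU layer of bounded width, keys ignore labels | $\max\{\sqrt{1-\alpha},\alpha/2\}$ | $0.707$ |
| Full model (1) | $\max\{1-\alpha,\alpha/2\}$ | $0.5$ |
| Bayes classifier | $1-\alpha$ | $0.5$ |

**P2. A second mechanism of ICL.** When nothing matches the query, attention can select all demonstrations with one particular label. The MLP then tests whether some pattern is frequent among them. If so, it outputs the opposite label. SGD can learn such a test.

**P3. Out-of-domain elimination needs a sign restriction.** One model can eliminate on every large orthonormal family in the positive cone. No model beats the copying exponent on both a family and its negation.

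### 3.2 Data Modeling

We use the data model of [13] with unit signal coefficients, no noise and no irrelevant patterns. Irrelevant patterns would not affect our constructions, whose weights can be set to zero on them.

There are $n=M_1\ge3$ orthonormal patterns $\mu_1,\dots,\mu_n$, and we put $e=\sum_j\mu_j$. We identify the two label embeddings with $\pm1$. The common embedding norm $\beta$ of [13] can be absorbed in the weights, so we set $\beta=1$ except when discussing training.

Fix $\alpha\in(0,1)$ and write

$$p=\frac\alpha2,\qquad \varepsilon=\frac{1-\alpha}{2(n-2)}.$$

Draw distinct indices $k,b\in[n]$ and a sign $y$ uniformly. The task labels $\mu_k$ by $y$ and $\mu_b$ by $-y$, and the query is $\mu_k$. Independently, each demonstration is

- the *match* $(\mu_k,y)$ with probability $p$;
- the *rival* $(\mu_b,-y)$ with probability $p$;
- a *distractor* $(\mu_j,\sigma)$ with probability $\varepsilon$, for each $j\notin\{k,b\}$ and $\sigma=\pm1$.

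A prompt is *matched* if it contains a match, and *unmatched* otherwise. Let $N_{j,\sigma}$ count the demonstrations equal to $(\mu_j,\sigma)$. We call the array of these counts the *table* of the prompt.

For query $\mu_k$, the attention logit of $(\mu_j,\sigma)$ has the form $W_{jk}+\sigma u_k$, and every choice of $W$ and $u$ is realizable. The keys are *label-blind* if $u=0$, as they are at initialization.

### 3.3 In-Domain Generalization with Optimal Error

Let $R_l^*$ be the Bayes error, over all classifiers that see the whole prompt.

**Theorem 1.** *(Optimal error) For every $l\ge1$, every model (1) satisfies*

$$\mathrm{err}\ \ge\ R_l^*+(\alpha/2)^l,$$

*and some model of width at most $9nl$ attains equality. Moreover,*

$$\lim_{l\to\infty}(R_l^*)^{1/l}=1-\alpha+2(\sqrt{p\varepsilon}-\varepsilon)_+=1-\alpha+O(n^{-1/2}).$$

Thus, for large $n$, the architecture attains the Bayes exponent precisely when $\alpha\le2/3$. Since $1-\alpha<(1-\alpha/2)^2$, it then reaches a small target error with fewer than half as many demonstrations as copying needs.

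### 3.4 Which Parts of the Transformer Make Elimination Possible?

**Theorem 2.** *(Role of the components)*

*(a) For every $l$, the optimal error of linear readouts lies between $\frac1{12}(1-\alpha/2)^l$ and $(1-\alpha/2)^l$.*

*(b) Label-blind models of width $m$, where $2n+2\le m=o(l)$, have base $\max\{\sqrt{1-\alpha},\alpha/2\}$. If $\alpha\le3/4$, four neurons already attain this base.*

*(c) There are $c,C>0$, depending only on $\alpha$, with the following property. For every sufficiently large fixed $m$ and all $n\ge n_0(m)$, the models of width $m$ satisfy*

$$1-\alpha+c\,\frac{\log m}{m}\ \le\ \liminf_l E_l^{1/l}\ \le\ \limsup_l E_l^{1/l}\ \le\ \max\{1-\alpha,\alpha/2\}+C\,\frac{\log m}{\sqrt m}.$$

The lower bounds place no restriction on the size or precision of the weights. Part (c) shows that the optimal base can be approached with a width independent of both $n$ and $l$. For $\alpha\le2/3$, the width needed is polynomial in the inverse accuracy.

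### 3.5 Does SGD Learn to Eliminate?

The scale $\xi$ is left unspecified in [13]. It can change the exponent.

**Theorem 3.** *(Training)*

*(a) If $\xi=0$, every SGD iterate has error at least $\frac1{12}(1-\alpha/2)^l$. This holds for every width, step size, batch size and initialization of the other matrices.*

*For (b) and (c), fix $\delta>0$ and $\rho,\vartheta\in(0,1)$. Use batch size one and*

$$\delta^2\beta^2\ge3\log l,\quad \xi=\frac{\sqrt m}{\delta\beta},\quad m_b\ge\beta^5,\quad \eta=\frac{\delta^2}{4m_b},\quad T=\lceil\rho^{-l}\rceil.$$

*Return one of the first $T$ iterates uniformly at random.*

*(b) Let $\rho>\max\{\sqrt{1-\alpha},\alpha/2\}$. There are $m$ and $C$, independent of $l$, such that for all large $l$ the returned model has error at most $C\rho^l$ with probability at least $1-\vartheta$.*

*(c) Let $\rho>\max\{1-\alpha,1/2\}$ and $n\ge n_0(\alpha,\rho)$. Initialize the label column of $W_K$ with independent $\mathcal N(0,S^2/(\delta\beta^2)^2)$ entries, where $S$ is large and independent of $l$. Then the conclusion of (b) holds.*

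Parts (b) and (c) concern a lazy regime [3]. All four matrices are updated, but attention stays near its initial value, and what SGD learns is the readout. We do not quantify how $m$ and $C$ depend on $n$.

### 3.6 Can Elimination Generalize to Out-of-Domain Data?

For an orthonormal family $\mu'=(\mu'_1,\dots,\mu'_{n'})$, let $\mathrm{err}(\mu')$ be the error on prompts generated from $\mu'$ as in Section 3.2. The *positive cone* is $\{\sum_j t_j\mu_j:t_j\ge0\}$.

**Theorem 4.** *(Out-of-domain generalization)*

*(a) Let $\rho>\max\{1-\alpha,1/2\}$ and $n\ge n_0(\alpha,\rho)$. There are $m$ and $C$, independent of $l$, such that for every large $l$ a single model of width $m$ satisfies $\mathrm{err}(\mu')\le C\rho^l$ for all orthonormal families of at least $n_0$ patterns in the positive cone.*

*(b) For every model (1), every $l$ and every orthonormal family $\mu'$ of at least three patterns,*

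$$\mathrm{err}(\mu')+\mathrm{err}(-\mu')\ge\tfrac1{12}(1-\alpha/2)^l.$$

**Remark 1.** The copying model with logits $c\,x_i^\top x_{l+1}$, large $c$ and output $z_y$ has error at most $(1-\alpha/2)^l$ on every orthonormal family. A sign restriction therefore becomes necessary exactly when one asks for a better exponent than that of copying.

## 4 Conclusion and Future Works

A one-layer nonlinear Transformer does not need a demonstration of the query's pattern. Its ReLU layer can exploit the two-pattern structure of the tasks, and we have determined exactly how much this gains.

Our results use noise-free patterns of equal strength. The term $(\alpha/2)^l$ in Theorem 1 comes from the missing residual connection in (1), and Theorem 4(b) uses the missing biases. Two questions remain open. One is the correct power of $m$ in Theorem 2(c). The other is whether SGD can discover keys that read labels when it starts from label-blind ones.

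## A Proof of the main theorems

We use three lemmas, proved in Appendix B. For in-domain prompts, $z$ always lies in the compact set $\mathcal K=\mathrm{conv}\{(\mu_j,\sigma)\}$, on which $e^\top z_x=1$.

**Lemma 1.** *(Probability estimates)*

*(i) Under $l$ independent draws from a token distribution $\pi$, a table with frequencies $\nu$ has probability at least $(l+1)^{-2n}\exp(-l\,\mathrm{KL}(\nu\|\pi))$.*

*(ii) Let $\theta\le1/2$, and let $\mathsf h$ be the binary entropy. The probability that all but at most $\theta l$ demonstrations lie in a given set of mass $w$ is at most $(\exp(\mathsf h(\theta))\,w^{1-\theta})^l$.*

*(iii) For $\gamma\ge0$, $\Pr(\text{unmatched},\ y\sum_iy_i\ge-\gamma l)\le(1-\alpha)^{(1-\gamma)l/2}$.*

**Lemma 2.** *(Gating) Fix $l$ and $w>0$, and put $\hat z=w\sum_{y_i=1}p_i+\sum_{y_i=-1}p_i$. Let $H(\hat z)$ be a linear combination of $m_0$ ReLU units, with biases allowed. Partition $[n]$ into $r$ blocks. Call a prompt* pure *if all its demonstrations have the same label and their patterns lie in one block.*

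*Then some model (1) of width $m_0+2r$ is correct on all matched prompts, predicts the common label on unmatched pure prompts, and has the sign of $H(\hat z)$ on all other prompts. It is label-blind if $w=1$.*

**Lemma 3.** *(Separation) Let the logits be $c\,\mathbf 1[j=k]+\sigma u$, with $c\ge2|u|+2\log l$. In each case below, for sufficiently small $\gamma>0$ there are $\rho'<\rho$ and an exceptional event of probability $O(\rho'^{\,l})$, independent of $c$ and $u$, outside which $z\in Z_y$ for all large $l$.*

*(i) Here $u=0$ and $\rho>\max\{\sqrt{1-\alpha},p\}$. The set $Z_y$ contains the points within distance $\gamma$ of some $(\mu_j,y)$. It also contains the points with $yz_y\le-\gamma$ at distance at least $2\gamma$ from every $(\mu_j,\pm1)$, and no others.*

*(ii) Here $\rho>\max\{1-\alpha,1/2\}$, $|u|\ge u_0(\gamma)$ and $n\ge n_0(\alpha,\rho)$. With $R(z)=\|z_x\|/|z_y|$,*

$$Z_y=\{yz_y\ge\tfrac12,\ R(z)\notin(\gamma,1-\gamma)\}\ \cup\ \{yz_y\le-\tfrac12,\ R(z)\in[2\gamma,1-2\gamma]\}.$$

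*In both cases $Z_+$ and $Z_-$ are closed and disjoint.*

### A.1 Proof of Theorem 1

**The Bayes rule.** On a matched prompt the Bayes rule copies and makes no error. Given $k$ and $y$, an unmatched sequence of demonstrations has likelihood

$$\frac{\varepsilon^l}{n-1}\sum_{b\ne k}\mathbf 1[N_{b,y}=0]\,(p/\varepsilon)^{N_{b,-y}}.$$

The Bayes rule on unmatched prompts is therefore the sign of

$$D=\sum_{j=1}^n\psi(N_{j,+},N_{j,-}),\qquad \psi(s,t)=\mathbf 1[s=0](p/\varepsilon)^t-\mathbf 1[t=0](p/\varepsilon)^s.\tag{2}$$

The term $j=k$ may be included because $\psi(0,0)=0$. In particular, $D$ can be computed without the query.

**Lower bound.** Call a prompt *constant* if all its demonstrations equal one token $(\mu_j,\sigma)$. Then $z=(\mu_j,\sigma)$ whatever the query is.

Constant prompts with $\sigma=y$ have total probability $p^l+(n-2)\varepsilon^l$, and so do those with $\sigma=-y$. By symmetry, both masses are spread evenly over the $2n$ tokens. Constant prompts thus contribute at least $p^l+(n-2)\varepsilon^l$ to the error of any model.

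By (2), the Bayes rule predicts $-\sigma$ on unmatched constant prompts. Constant prompts therefore contribute exactly $(n-2)\varepsilon^l$ to $R_l^*$. No model beats the Bayes rule on the remaining prompts, so $\mathrm{err}\ge R_l^*+p^l$.

**Construction.** Apply Lemma 2 with singleton blocks and $w=l+1$. The pure prompts are then the constant ones. The integer

$$\mu_j^\top\hat z_x=(l+1)N_{j,+}+N_{j,-}$$

determines both counts. As a function of this integer, $\psi$ is nonzero at only $2l$ points. The indicator of one integer is a hat function made of three ReLU units, so $6nl$ units compute $D$. One more unit adds a small positive constant to break ties.

The resulting model has width $6nl+1+2n\le9nl$. It follows a Bayes rule except on unmatched constant prompts, where it predicts $\sigma$. Its error is exactly $R_l^*+p^l$.

**The Bayes base.** Fix $k$, and let $\pi_{b,y}$ be the token distribution with rival $b$ and label $y$. The two class-conditional laws are uniform mixtures over $b$. Up to factors depending only on $n$, $R_l^*$ is therefore the largest of the overlaps

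$$\sum\min\big(\pi_{b,+}^{\otimes l},\pi_{b',-}^{\otimes l}\big).$$

Such an overlap is at most $A^l$, where $A=\sum\sqrt{\pi_{b,+}\pi_{b',-}}$. Directly,

$$A=1-\alpha\ \text{ if }b=b',\qquad A=2(n-3)\varepsilon+2\sqrt{p\varepsilon}\ \text{ if }b\ne b'.$$

Put $\nu=\sqrt{\pi_{b,+}\pi_{b',-}}/A$. Its divergences from the two distributions sum to $-2\log A$, and they are equal by symmetry. Apply Lemma 1(i) to a table approximating $\nu$ on its support. This shows that the overlap is $A^{l+o(l)}$. Taking the larger value of $A$ proves the formula. ∎

### A.2 Proof of Theorem 2

**Part (a).** The copying model of Remark 1 gives the upper bound.

Write a linear readout as $\sum_jv_j\mu_j^\top z_x+gz_y$, and order the patterns so that $v_1\le\dots\le v_n$. For query $\mu_k$, its sign is that of the sum over demonstrations of

$$\phi_k(j,\sigma)=\exp(W_{jk}+\sigma u_k)(v_j+\sigma g).$$

The difference $\Delta_k(j)=\phi_k(j,+)-\phi_k(j,-)$ has the sign of $g+v_j\tanh u_k$. Call $(k,b)$ *bad* if $\Delta_k(b)\ge0$ or $\Delta_k(k)\le0$.

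Fix $(k,b)$. Couple the prompts for $y=+1$ and $y=-1$ so that they have the same patterns and the same distractor labels. Let $\Sigma_+$ and $\Sigma_-$ be the two sums.

- If $\Delta_k(b)\ge0$, then $\Sigma_+\le\Sigma_-$ whenever there is no match.
- If $\Delta_k(k)\le0$, then $\Sigma_+\le\Sigma_-$ whenever there is no rival.

Each of these events has probability $(1-p)^l$, and on it at least one of the two prompts is misclassified. A bad pair therefore has conditional error at least $\frac12(1-p)^l$.

The quantity $g+v_j\tanh u_k$ is monotone in $j$. Hence, if $\Delta_k(k)>0$, then $\Delta_k(b)>0$ for all $b>k$ or for all $b<k$. The number of bad pairs is at least

$$\sum_k\min(k-1,n-k)=\lfloor(n-1)^2/4\rfloor\ge n(n-1)/6.$$

This proves (a).

**Part (b), upper bound.** Apply Lemma 2 with $w=1$ and $H=-\hat z_y$, which takes two units. By Lemma 1(iii), singleton blocks give error at most

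$$(1-\alpha)^{l/2}+p^l+(n-2)\varepsilon^l,$$

and $\varepsilon<\sqrt{1-\alpha}$. A single block gives width four and error at most $(1-\alpha)^{l/2}+2^{-l}$.

**Part (b), lower bound.** Theorem 1 gives $E_l\ge p^l$. It remains to exhibit a misclassified table of probability at least $(1-\alpha)^{l/2}\exp(-o(l))$.

Fix $k$ and put $w_j=\exp(W_{jk})$. Choose $b\ne k$ with the smallest $w_b$, and let $J=[n]\setminus\{k,b\}$. Let $j^*\in J$ have the largest weight, denoted $w$.

Take $y=+1$. Start with the unmatched table in which, for $j\in J$,

$$N_{j,+}=\Big\lceil\frac{l}{2(n-2)}\Big\rceil,\qquad N_{j,-}=\lfloor\varepsilon l\rfloor,$$

and the remaining $N_b$ demonstrations are rivals. Its divergence from $\pi_{b,+}$ is $-\frac12\log(1-\alpha)+O(1/l)$. By Lemma 1(i), its probability is at least $(1-\alpha)^{l/2}\exp(-o(l))$.

From now on we change only labels. The keys are label-blind, so this fixes the attention weights and $z_x$. The output is then a continuous piecewise affine function, with at most $m$ breakpoints, of

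$$t=\sum_jw_j(N_{j,+}-N_{j,-}).$$

Initially $t\ge0$, because at least half of the labels are positive, every $j\in J$ has $N_{j,+}\ge N_{j,-}$, and $w_j\ge w_b$. Flip positive distractor labels one at a time until $N_{j,+}-N_{j,-}\in\{0,-1\}$ for every $j\in J$. At the end $t\le0$. No flip decreases the probability of the table, and each changes $t$ by at most $2w$. Some intermediate table therefore has $t=t_0\in[-w,w]$.

In that table both counts of $j^*$ are of order $l$. Flipping up to $m+1$ of its labels in either direction costs a factor $\exp(-O(m))=\exp(-o(l))$ in probability. This gives tables for $y=+1$ at the values

$$t_0+2wi,\qquad |i|\le m+1.$$

Reversing all labels gives equally probable tables for $y=-1$ at the values $-t_0+2wi$, $|i|\le m+1$.

Suppose all these tables were classified correctly. Each of the $2m$ intervals $[t_0+2wi,\ t_0+2w(i+1)]$, $-m\le i<m$, contains a point of the second progression. The output would be positive at both ends of the interval and negative at that point, so the interval would have a breakpoint in its interior. This requires $2m>m$ breakpoints, a contradiction.

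**Part (c), upper bound.** Let $d=\lfloor(m-1)/4\rfloor$. Assign vectors $v_j\in\{\pm1\}^d$ to the patterns as evenly as possible. If $n\ge4d2^d$, a uniformly chosen distractor pattern receives each vector with probability at most $(1+1/d)2^{-d}$. Hence, for $\theta\in\{\pm1\}^d$ and real $t$,

$$\mathbb E_j\exp(t\,\theta^\top v_j/d)\le(1+1/d)\exp(t^2/2d).\tag{3}$$

Choose $\gamma>0$ with $2\exp(-\gamma^2d/2)=1-\alpha$. Apply Lemma 2 with $w=l$, with $d$ nearly equal blocks, and with

$$H=\gamma l-\frac1{dl}\Big\|\sum_j(\mu_j^\top\hat z_x)v_j\Big\|_1.$$

The width is $4d+1$. Put $s=\sum_jN_{j,+}v_j$. Then $H$ differs from $\gamma l-\|s\|_1/d$ by at most one. There are three sources of error, all on unmatched prompts.

1. *Pure prompts.* Their probability has base at most $p+\varepsilon\lceil n/d\rceil\le p+2/d$.

2. *The case $y=+1$ and $H\le0$.* Then $\theta^\top s/d\ge\gamma l-1$ for one of the $2^d$ sign vectors $\theta$, and only distractors contribute to $s$. The exponential Markov inequality and (3), with $t=\gamma d$, give base at most $2\exp(-\gamma^2d/2)=1-\alpha$.

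3. *The case $y=-1$ and $H\ge0$.* Then $v_b^\top s/d\le\gamma l+1$, and each rival contributes one to the left side. With $t=\frac12\log d$, the base is at most

$$\exp(t\gamma)\Big[p\exp(-t)+\frac{1-\alpha}2+\frac{1-\alpha}2\Big(1+\frac1d\Big)\exp\Big(\frac{t^2}{2d}\Big)\Big]=1-\alpha+O\Big(\frac{\log d}{\sqrt d}\Big).$$

**Part (c), lower bound.** Fix $k$ and let $n>2m$. The sign of $F$ is that of $a^\top\mathrm{Relu}(\sum N_{j,\sigma}\phi(j,\sigma))$, where

$$\phi(j,\sigma)=\exp(W_{jk}+\sigma u_k)\,W_OW_V(\mu_j,\sigma)\in\mathbb R^m.$$

Put $\Delta_j=\phi(j,+)-\phi(j,-)$. We first find $b\neq k$ such that, with $J=[n]\setminus\{k,b\}$,

$$\Delta_b=\sum_{j\in J}c_j\Delta_j,\qquad |c_j|\le\frac{11m}{n-2},\qquad\sum_{j\in J}c_j^2\le\frac{18m}{n-2}.\tag{4}$$

Choose a uniformly random set $I\subseteq[n]\setminus\{k\}$ of size $2m$ and a uniform $b\in I$. Let $\Pi$ be the orthogonal projection onto the row space of the matrix with columns $(\Delta_j)_{j\in I}$. Its trace is at most $m$, so $\Pi_{bb}\le3/4$ with probability at least $1/3$.

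On this event, the identity $\Delta_b=\sum_j\Pi_{jb}\Delta_j$ expresses $\Delta_b$ through the other columns. The coefficients have squared norm $\Pi_{bb}/(1-\Pi_{bb})\le3$. Fix $b$ for which the event has conditional probability at least $1/3$, and average these expressions over the event. A given $j$ appears with conditional probability at most $6m/(n-2)$. This and Cauchy–Schwarz give (4).

Set $\gamma=1/(50m)$. Give each $j\in J$ exactly $N=\lfloor(1-\gamma)l/(n-2)\rfloor$ demonstrations, and give the remaining $N_b$ to the rival. Let $t\in\mathbb Z^J$ list the numbers of positive distractor labels. For $y=+1$, the unnormalized output is $G(t)$, where $G$ is a ReLU network on $\mathbb R^J$ with $m$ units. By (4), for $y=-1$ it is $G(t+N_bc)$.

The sign of $G$ is constant on each cell of an arrangement of at most $m+2^m$ hyperplanes. By volume comparison, every ball of a sufficiently large radius, depending only on $m$ and $n$, contains a closed unit cube that misses all these hyperplanes. Take such a ball around $(N\mathbf 1+N_bc)/2$.

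The cube contains a point of $\mathbb Z^J$ and a point of $\mathbb Z^J+N_bc$. These give one table for each value of $y$, with the same predicted sign, so one of the two is misclassified.

In that table, pattern $j$ has a fraction $(1\pm\theta_j)/2+O(1/l)$ of positive labels, where $\theta_j=\gamma(n-2)c_j/(1-\gamma)$. By (4), $|\theta_j|<1/4$ and the average of $\theta_j^2$ is at most $\gamma$. A coin with bias $\theta_j$ has divergence at most $\theta_j^2$ from a fair coin. The divergence of the table is therefore at most

$$\gamma\log\frac\gamma p+(1-\gamma)\log\frac{1-\gamma}{1-\alpha}+\gamma+o(1)\ \le\ -\log(1-\alpha)-\gamma\Big(\log\frac p\gamma-1\Big)+o(1).$$

Lemma 1(i) completes the proof. ∎

### A.3 Proof of Theorem 3

**Part (a).** Rows of $W_O$ with the same $a_i$ start equal and receive equal updates. Hence $F=(A_+z)_+-(A_-z)_+$ for two linear forms $A_\pm$. Whenever $yF>0$, also $y(A_+-A_-)z>0$. Theorem 2(a) now applies.

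**Parts (b) and (c).** Tokens now carry a factor $\beta$, and we write $z\in\mathcal K$ for the attention output divided by $\beta$. We show that the number of nonzero updates is bounded independently of $l$.

*Step 1: the initial features are separated.* The initial logits are $\delta^2\beta^2\mathbf 1[j=k]+\sigma u_k$. In (b), $u_k=0$. In (c), the $u_k$ are independent $\mathcal N(0,S^2)$. For large $S$ and then large $l$, all of them satisfy $u_0\le|u_k|\le\frac12\log l$ with probability arbitrarily close to one.

So Lemma 3 applies in both cases. Fix disjoint compact neighborhoods $Z'_y\subset\mathcal K$ of the sets $Z_y\cap\mathcal K$.

*Step 2: a comparison network.* Put $U=\beta W_OW_V/\sqrt m$ and $s_i=ma_i\in\{\pm1\}$. The rows $\omega_i$ of $U^{(0)}$ are independent standard Gaussians, and

$$F=\langle D_U(z)z^\top,U\rangle,\qquad D_U(z)_i=s_i\mathbf 1[U_iz\ge0]/\sqrt m.$$

By the Rademacher contraction inequality [16], $\mathbb E\sup_{\mathcal K}|F^{(0)}|=O(\sqrt n)$ uniformly in $m$. Choose $A$ so that this supremum is at most $A$ with probability at least $1-\vartheta/4$.

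For bounded measurable $h$ and a standard Gaussian $\omega$, consider the continuous function

$$f_h(z)=\mathbb E\big[h(\omega)\mathbf 1[\omega^\top z\ge0]\big].$$

These functions are dense in $C(\mathcal K)$. Indeed, a signed measure that annihilates them vanishes on almost every half-space through the origin. Since $e^\top z_x=1$ on $\mathcal K$, it vanishes on almost every affine half-space. Its Fourier transform is then zero, and so is the measure.

Choose $h$ with $yf_h\ge A+3$ on $Z'_y$ for both $y$. Define $U^*$ by

$$U_i^*=\omega_i+s_ih(\omega_i)(e,0)/\sqrt m.$$

Then $\|U^*-U^{(0)}\|\le L:=\sqrt n\|h\|_\infty$. We claim that for large $m$, outside a further event of arbitrarily small probability,

$$y\langle D_U(z)z^\top,U^*\rangle\ge2\quad\text{whenever }z\in Z'_y\text{ and }\|U-U^*\|\le L.\tag{5}$$

For any $\kappa>0$, the number of neurons whose activation at $z$ differs between $U$ and $U^{(0)}$ is at most

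$$\#\{i:|\omega_i^\top z|\le\kappa\}+8L^2/\kappa^2.$$

By the uniform law of large numbers for half-spaces, and because $\|z\|\ge n^{-1/2}$, this shows that the number is $o(m)$ uniformly in $z$ and $U$.

Each such neuron satisfies $|\omega_i^\top z|\le|(U_i-\omega_i)z|$. Cauchy–Schwarz therefore gives $\langle D_U(z)z^\top,U^{(0)}\rangle=F^{(0)}(z)+o(1)$. The uniform law also gives $\langle D_U(z)z^\top,U^*-U^{(0)}\rangle=f_h(z)+o(1)$. This proves (5), and we now fix such an $m$.

*Step 3: the effect of an update.* Let $l\to\infty$, so that $\beta,m_b\to\infty$. With probability tending to one, initially

$$W_OW_O^\top=\xi^2m_b(I+o(1)).$$

An update occurs only when $yF<1$. Writing $D=D_U(z)$, it is

$$\Delta W_V=\frac{\eta y\beta}{\sqrt m}W_O^\top Dz^\top,\qquad \Delta W_O=\frac{\eta y\beta}{\sqrt m}D(W_Vz)^\top.$$

We may assume that $\|U^{(0)}\|$ is bounded by a constant, at an arbitrarily small cost in probability. Over any bounded number of updates, $W_V$ then changes by $O(m_b^{-1/2})$, $W_O$ by $O(\beta/m_b)$, and every attention logit by $O(\beta^4/m_b)=o(1)$. The logit bound uses that the initial matrices $W_Q,W_K$ have bounded norm, with probability tending to one.

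Thus every nonexceptional prompt still has $z\in Z'_y$. Since $\eta\beta^2\xi^2m_b/m=1/4$, each of these updates satisfies

$$\Delta U=\tfrac14\,yDz^\top+o(1).$$

*Step 4: counting updates.* We have $\|Dz^\top\|^2\le2$. By (5) and $yF<1$, an update on a nonexceptional prompt changes $\|U-U^*\|^2$ by at most

$$\tfrac12(1-2)+\tfrac2{16}+o(1)\le-\tfrac14.$$

By induction, $U$ stays within distance $L$ of $U^*$, and at most $4L^2$ updates occur before the first exceptional prompt. This also justifies the bounded number of updates assumed in Step 3.

Every error causes an update. Sum the errors of the iterates up to the arrival of the first exceptional prompt. Conditionally on a good initialization, this sum has expectation at most $4L^2+1$. An exceptional prompt appears within $T$ steps with probability $O(T\rho'^{\,l})=o(1)$. Markov's inequality now shows that the returned iterate has error at most $C/T\le C\rho^l$ with probability at least $1-\vartheta$. ∎

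### A.4 Proof of Theorem 4

**Part (a).** Take $\gamma,u_0,n_0$ from Lemma 3(ii), and use the logits

$$c\,x_i^\top x_{l+1}+u_0\,y_i\,e^\top x_{l+1},\qquad c=2u_0\sqrt n+2\log l.$$

A unit vector $\mu'$ in the positive cone satisfies $1\le e^\top\mu'\le\sqrt n$. Lemma 3(ii) therefore applies to every admissible family, with uniform constants because $n'\le n$. All attention outputs lie in the compact set

$$\mathcal K'=\{z:\ \|z_x\|\le1,\ e^\top z_x\ge1,\ |z_y|\le1\}.$$

Both $R(z)$ and the sign of $z_y$ are invariant under positive scaling. Hence $z\mapsto z/(e^\top z_x)$ sends $Z_+\cap\mathcal K'$ and $Z_-\cap\mathcal K'$ to disjoint compact subsets of the hyperplane $e^\top z_x=1$.

ReLU networks with one hidden layer and biases are dense in the continuous functions on a compact set [11]. Some such network is therefore positive on the first image and negative on the second. Replace each bias by the same multiple of $e^\top z_x$. By homogeneity, the resulting bias-free network has sign $y$ on $Z_y\cap\mathcal K'$. It does not depend on $l$, and it errs only on the exceptional event.

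**Part (b).** Negate every token, including the query, and negate $y$. This maps the prompt distribution of $\mu'$ to that of $-\mu'$. The logits are bilinear, so they are unchanged, and $z$ becomes $-z$.

If both prompts are classified correctly, then $y(F(z)-F(-z))>0$. Since $t_+-(-t)_+=t$,

$$F(z)-F(-z)=a^\top W_OW_Vz.$$

This linear readout thus has error at most $\mathrm{err}(\mu')+\mathrm{err}(-\mu')$. Apply Theorem 2(a). ∎

## B Proof of key lemmas

### B.1 Proof of Lemma 1

Part (i) is the method-of-types bound [4, Theorem 11.1.4]. Part (ii) is a union bound over the sets of $\lfloor\theta l\rfloor$ positions.

For (iii), a nonmatching demonstration with label $y$ has probability $(1-\alpha)/2$, and a demonstration with label $-y$ has probability $1/2$. For $\lambda\ge1$, the probability in question is at most

$$\lambda^{\gamma l}\Big(\frac{(1-\alpha)\lambda}2+\frac1{2\lambda}\Big)^l.$$

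Take $\lambda=(1-\alpha)^{-1/2}$. ∎

### B.2 Proof of Lemma 2

Use the logits $c\,\mathbf 1[j=k]+\frac\sigma2\log w$. On an unmatched prompt, $z$ is a positive multiple of $\hat z$, and

$$\frac{e^\top\hat z_x+\hat z_y}{2w}+\frac{e^\top\hat z_x-\hat z_y}2=l.$$

Every bias in $H$ can therefore be replaced by a linear form. This gives a bias-free network $\tilde H$ such that $\tilde H(z)$ has the sign of $H(\hat z)$ on unmatched prompts. Choose $A>\max_{\mathcal K}|\tilde H|$.

For a block $I$ and a sign $\sigma$, define

$$L_{I,\sigma}(z)=2e^\top z_x-\sum_{j\in I}\mu_j^\top z_x-\sigma z_y.$$

This form is zero on tokens with pattern in $I$ and label $\sigma$, and it is at least one on every other token. On unmatched prompts, all attention weights are at least $\kappa=\min(w,1)/(l\max(w,1))$. Define the gates

$$G_{I,\sigma}(z)=\Big(\frac\kappa2e^\top z_x-L_{I,\sigma}(z)\Big)_+.$$

- On an unmatched prompt that is not pure, every $L_{I,\sigma}\ge\kappa$, so all gates vanish.
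- On an unmatched pure prompt, the gate of its block and label equals $\kappa/2$, and the others vanish.
- On matched prompts, $z\to(\mu_k,y)$ uniformly as $c\to\infty$. For large $c$, the gate of that token is at least $\kappa/4$, and the others vanish.

The network $F=\tilde H+(4A/\kappa)\sum_{I,\sigma}\sigma G_{I,\sigma}$ has the required properties. ∎

### B.3 Proof of Lemma 3

On a matched prompt, the nonmatching demonstrations have total attention at most $l\exp(2|u|-c)\le1/l$. So $z=(\mu_k,y)+O(1/l)$, which lies in $Z_y$ in both cases. It remains to treat unmatched prompts.

**Case (i).** Attention is uniform. If $z\notin Z_y$, then either $yz_y>-\gamma$, or $z$ is within $2\gamma$ of a token. Lemma 1(iii) bounds the first event. In the second, all but $3\gamma l$ of the demonstrations equal that token, and Lemma 1(ii) applies with mass at most $\max(p,\varepsilon)$. As $\gamma\to0$, the larger of the two bases tends to $\max\{\sqrt{1-\alpha},p\}<\rho$.

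**Case (ii).** Call an unmatched prompt exceptional if one of the following holds:

1. It has fewer than $4\gamma l$ rivals.
2. For some sign, it has fewer than $4\gamma l$ distractors with that label.
3. Some distractor pattern occurs more than $\gamma^3l$ times.

By Lemma 1(ii), the bases for the first two events are at most $1-\alpha+o(1)$ and $1/2+o(1)$ as $\gamma\to0$. Fix $\gamma$ so that both are below $\rho$. The third event has probability at most $n2^l(n-2)^{-\gamma^3l}$, whose base is below $\rho$ once $n\ge n_0$.

Consider a nonexceptional unmatched prompt. Let $\sigma=\mathrm{sign}(u)$, and let $\bar x$ be the mean input among the demonstrations with label $\sigma$. There are at least $4\gamma l$ of them, so

$$z=(\bar x,\sigma)+O(\exp(-2|u|)/\gamma).$$

The distractor coefficients of $\bar x$ are each at most $\gamma^2/4$ and sum to at most one. The distractor part of $\bar x$ therefore has norm at most $\gamma/2$.

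If $\sigma=y$, no rival contributes, so $\|\bar x\|\le\gamma/2$. If $\sigma=-y$, the rival's coefficient lies in $[4\gamma,1-4\gamma]$, so $4\gamma\le\|\bar x\|\le1-3\gamma$. In both cases $z\in Z_y$ once $|u|\ge u_0(\gamma)$. ∎

## C Related works

**Theory of in-context learning with softmax attention.** The closest works are [12, 13], from which we take the architecture, the tasks, the training algorithm and the cone condition. Their guarantees cover richer input distributions than ours and rest on copying a matching demonstration. Related selection mechanisms are analyzed with a linear readout in [5, 8, 14]. Le et al. [10] compare a trained softmax head with the Bayes estimator for decision-stump thresholds. Zhang, Wu and Bartlett [17] prove a different benefit of an MLP, which in their linear model encodes the mean of a regression prior.

**Elimination and proof techniques.** Elimination resembles the mutual exclusivity bias in word learning [15], which standard neural networks have been observed to lack [6]. The Bayes exponent follows from the classical Chernoff–Bhattacharyya argument [4]. The sign vectors in Theorem 2(c) follow the sketching idea of [1]. Steps 2 and 4 in Appendix A.3 adapt the perceptron analysis of wide ReLU networks in [9]. Theorem 4(b) uses the known fact that a bias-free two-layer ReLU network has a linear odd part; see [18].
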